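\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Cost}{\mathrm{Cost}}

\begin{document}

\title{Multilevel multicut decomposition for multistage stochastic convex programs: a nearly optimal number of subproblems in fixed state dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To refine a cost-to-go function at one point, single cut and multicut Stochastic Dual Dynamic Programming (SDDP) solve a subproblem for each of the $M$ realizations of the noise. We study how much of this work is necessary. We consider $T$-stage convex programs with stagewise independent noise, bounded costs, Lipschitz subproblem values, and bounded states of fixed dimension $n$. We introduce a randomized multilevel variant of multicut decomposition which solves
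$$
T\,\min\{M,\delta^{-2}\}^{\max\{0,\,1-n/4\}}\,\delta^{-n/2}
$$
subproblems, up to logarithmic factors. With high probability, it returns valid cuts whose lower bound and policy are within $T\delta$ of optimal. For $n\geq 4$ the number of realizations therefore affects only the logarithmic factors, even with random recourse and continuous distributions.

For algorithms that compute approximate cost-to-go functions and access the problem only through a local subproblem solver, we show that this count is optimal up to logarithmic factors. In the same model, deterministic algorithms, and algorithms whose lower bound is valid with probability one, need of order $TM\delta^{-n/2}$ subproblems. These lower bounds use linear programs and hold for $M\geq2$, small $\delta$, and $T$ at least a constant multiple of $\log(1/\delta)$.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic programs with many stages and few state variables are usually solved by decomposition. The reference method is SDDP \cite{pereira}, which bounds each cost-to-go function from below by a maximum of affine cuts. It obtains a cut by solving one subproblem for each of the $M$ realizations of the noise and averaging the results. Multicut methods \cite{birgelouv,gassmann} solve the same $M$ subproblems but keep a separate model for every realization. Cut selection \cite{dematos,guigues2017,lohndorf} limits the size of the models. Guigues and Bandarra \cite{gb} combined cut selection with the multicut method, proved almost sure finite convergence for linear programs, and compared the single cut and multicut variants numerically. The multicut variants were usually the slower ones. Their comparison raises two questions. What can be gained from keeping one model per realization? And how many subproblems does a decomposition method have to solve?

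Existing complexity results count iterations. For state dimension $n$ and error $\delta$ per stage, deterministic choices of the trial points give polynomial bounds in the horizon $T$ \cite{lan}, of order $T\delta^{-n}$ in \cite{zhangsun}. For random sampling, Lecl\`ere \cite{leclere} recently obtained the order $T\delta^{-n-1}$. The last two results also cover nonconvex problems. See \cite{forcier} for noise without finite support and \cite{zhangsun} for lower bounds on iteration counts. Since an iteration solves about $TM$ subproblems, these bounds amount to $T^2M\delta^{-n}$ and $T^2M\delta^{-n-1}$ subproblems. When the realizations come from sampling a continuous distribution \cite{shapiro}, the worst-case sample size $M$ is itself of order $\delta^{-2}$. Some methods avoid solving all $M$ subproblems by sharing dual solutions between realizations \cite{chenpowell,higlesen,philpott}, but they require the dual feasible set not to depend on the realization. To our knowledge, the optimal dependence on $M$ was not known.

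We work with convex, stagewise independent problems that are bounded and Lipschitz in the sense of Assumptions (H1)--(H3) below, and we keep $n$ fixed. Write $\bar M=\min\{M,\delta^{-2}\}$, with $M=\infty$ for a general distribution. Our contributions are as follows.
\begin{itemize}
\item[(A)] We describe a Multilevel Multicut Decomposition Algorithm (MLMuDA). It builds coarse models for many realizations and fine models for a few, and compresses their combination into a single cut model. Up to logarithmic factors it solves
$$
T\bar M^{1-n/4}\delta^{-n/2}\ \mbox{ subproblems if }n\leq3,\qquad T\delta^{-n/2}\ \mbox{ subproblems if }n\geq4.
$$
With high probability its cuts are valid and its policy is $T\delta$-optimal (Theorem \ref{thupper}). Nothing needs to be shared between the subproblems of different realizations.
\item[(B)] We show that these counts are optimal up to logarithmic factors among randomized algorithms that build a policy from approximate cost-to-go functions (Theorem \ref{thlower}). Here and in (C) and (D), algorithms learn the problem only from a local subproblem solver, $M\geq2$, $\delta$ is small, and $T\geq C\log(1/\delta)$.
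\item[(C)] We show that the optimal order is $TM\delta^{-n/2}$ for deterministic algorithms, and for algorithms whose lower bound is valid with probability one. The second class contains single cut and multicut SDDP with any cut selection. For $n\geq4$, accepting a small probability of failure thus saves the whole factor $M$, up to logarithms.
\item[(D)] For $n\geq5$ we find the exact order, $T\delta^{-n/2}\min\{M,\log(T/\delta)\}$, of the number of subproblems needed to satisfy the dynamic programming equations uniformly within $\delta$ with probability $2/3$.
\end{itemize}

The threshold $n=4$ has a short explanation. A model of one realization with error $\eta$ costs about $\eta^{-n/2}$ subproblems. The models with errors $\eta$ and $2\eta$ differ by $O(\eta)$, so about $(\eta/\delta)^2$ realizations suffice to estimate their mean difference within $\delta$. For $n>4$ the product $\delta^{-2}\eta^{2-n/2}$ is largest at the finest level $\eta=\delta$, where only a few realizations are needed.

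Several of our tools are classical. The multilevel principle is due to Heinrich \cite{heinrich}; see also Giles \cite{giles}. The closest analysis is that of Heinrich and Sindambiwe \cite{hs} for smooth parametric integrals, which has a similar threshold and also derives lower bounds from small bumps. Multilevel estimators were recently applied to nested conditional expectations in \cite{shk}. The exponent $n/2$ comes from Dudley's approximation of convex bodies \cite{dudley}, and our count of selected cuts is a packing argument of the kind used by Kamenev \cite{kamenev}. Two points are specific to dynamic programming. A multilevel estimator is not convex, so it must be turned into few valid cuts without amplifying the error from stage to stage. And the hard instances must force an informed decision every few stages while using few realizations and uniformly Lipschitz cost-to-go functions.

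Section \ref{secpb} states the problem and the assumptions. Section \ref{secalgo} describes MLMuDA and Section \ref{secconv} analyzes it. The lower bounds are proved in Section \ref{seclower}.

We write $\langle x,y\rangle=x^\top y$, $\|x\|$ for the Euclidean norm, and $x(i)$ for the $i$-th coordinate of $x$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

\section{Problem formulation and assumptions}\label{secpb}

States belong to $\X=[-1,1]^n$. At stage $t$, moving from $x$ to $y$ under realization $\xi$ costs $f_t(x,y,\xi)$, which is $+\infty$ if the move is infeasible. For a bounded function $V$ on $\X$, let
\begin{equation}\label{subpb}
\mathfrak{Q}_t[V](x,\xi)=\inf_{y\in\X}\ f_t(x,y,\xi)+V(y),\qquad
\B_tV(x)=\E\big[\mathfrak{Q}_t[V](x,\xi_t)\big].
\end{equation}
The cost-to-go functions are $\Q_{T+1}\equiv0$ and $\Q_t=\B_t\Q_{t+1}$. Given $x_0$, the number $\Q_1(x_0)$ is the least expected cost $\Cost(\pi)$ of a nonanticipative policy $\pi$. For a linear program,
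$$
f_t(x,y,\xi_t)=\inf\{\langle c_t,w\rangle:\ A_tw+B_tx+D_ty=b_t,\ w\geq0\},
$$
where all the data may be random and $w$ may have any dimension.

For $L\in[0,1]^n$, we call $V$ \emph{$L$-Lipschitz} if $|V(x)-V(x')|\leq\sum_iL(i)|x(i)-x'(i)|$ on $\X$. We assume:
\begin{itemize}
\item[(H1)] $\xi_1$ is deterministic and $\xi_2,\ldots,\xi_T$ are independent. Either each $\xi_t$ has at most $M<\infty$ realizations with known probabilities, or $M=\infty$ and we can draw independent samples of $\xi_t$.
\item[(H2)] Each $f_t(\cdot,\cdot,\xi)$ is convex and lower semicontinuous on $\X\times\X$ with values in $[-1,1]\cup\{+\infty\}$. For every $x\in\X$ it is finite at some $y\in\X$.
\item[(H3)] There are known vectors $L_2,\ldots,L_{T+1}\in[0,1]^n$ such that, for $t\geq2$ and every $\xi$, the function $\mathfrak{Q}_t[V](\cdot,\xi)$ is $L_t$-Lipschitz whenever $V$ is convex and $L_{t+1}$-Lipschitz.
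\end{itemize}
Let $\G_t=\prod_i[-L_t(i),L_t(i)]$. A convex $L_t$-Lipschitz function has a subgradient in $\G_t$ at every point of $\X$.

A \emph{solve} takes $t$, $\xi$, a trial point $x\in\X$, and a convex polyhedral $V$. It returns the value $\mathfrak{Q}_t[V](x,\xi)$, a minimizer in \eqref{subpb}, and a subgradient of $\mathfrak{Q}_t[V](\cdot,\xi)$ at $x$. This subgradient is taken in $\G_t$ when $V$ is $L_{t+1}$-Lipschitz. The solver is deterministic, and the costs and the answers of the solver are measurable. We measure the work of an algorithm by its number of solves.

\begin{remark}
If the states lie in a box of half-width $R$, slopes are bounded by $\Lambda$, and costs by $\Lambda R$, then a change of units gives the normalization above. The accuracy $\delta$ must then be read as $\delta/(\Lambda R)$, and in some models $\Lambda$ grows with $T$.

Suppose that the subproblems are feasible and Lipschitz only on a compact convex set $X\subset\X$ containing the states that can enter stage $t$. As in \cite{zhangsun}, replace $x$ by a variable $x'\in X$ and add the penalty $\sum_iL_t(i)|x(i)-x'(i)|$. Subproblem values on $X$ are unchanged, all subgradients lie in $\G_t$, and (H2) and (H3) hold after dividing the costs by $2n+1$.
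\end{remark}

Approximations $V_2,\ldots,V_T$, with $V_{T+1}\equiv0$, define a policy: at stage $t$, move to a minimizer in \eqref{subpb} with $V=V_{t+1}$. A policy is \emph{$\varepsilon$-optimal} if its expected cost is at most $\Q_1(x_0)+\varepsilon$. We call the approximations \emph{$\delta$-accurate} if
\begin{equation}\label{accurate}
0\leq\B_tV_{t+1}-V_t\leq\delta\ \mbox{ on }\X,\qquad t=2,\ldots,T.
\end{equation}

\section{Algorithms}\label{secalgo}

For $0<\eta\leq2n+2$, fix a grid $\mathcal{Z}_\eta\subset[-2,2]^n$ of at most $C\eta^{-n/2}$ points such that every point of $[-2,2]^n$ is within distance $\sqrt\eta$ of $\mathcal{Z}_\eta$.

\subsection{A model for one realization, with cut selection}\label{secmodel}

Fix $t$, $\xi$, and a convex polyhedral $L_{t+1}$-Lipschitz function $V$, and let $\phi=\mathfrak{Q}_t[V](\cdot,\xi)$. The procedure $\texttt{Model}(\xi,\eta)$ builds a lower approximation $W$ of $\phi$. If $\eta\geq2n+2$, it returns the constant $V(0)-n-1$ and makes no solve. Otherwise it starts with $W$ equal to the cut for $\phi$ at $0$ and processes the points $z\in\mathcal{Z}_\eta$ one after the other, as follows.
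\begin{itemize}
\item[(i)] Compute the minimizer $x$ of $W+\frac12\|\cdot-z\|^2$ over $\X$. Make a solve at $x$ to obtain $\phi(x)$ and a subgradient $\beta$.
\item[(ii)] If $\phi(x)>W(x)+\eta/2$, replace $W$ by $\max\{W,\ \phi(x)+\langle\beta,\cdot-x\rangle\}$ and return to (i) with the same $z$. Otherwise discard the cut and pass to the next $z$.
\end{itemize}
Rule (ii) selects a cut only if it improves the model by a given threshold, as in \cite{lohndorf} and in the numerical version of Limited Memory Level 1 in \cite{gb}. We will use different thresholds for different realizations.

\subsection{Compression into a single cut model}\label{seccompress}

We need to minimize convex functions that are known only within a tolerance $e$. The procedure $\texttt{Search}(\tilde G,e)$ does this with a three-point test, as in \cite{agarwal}.

When $\tilde G$ is defined on an interval, let $u_1<u_2<u_3$ divide the current interval into quarters. If its length is at most $e$, return its midpoint. If not, remove the first quarter when $\tilde G(u_1)>\tilde G(u_2)+2e$. Failing that, remove the last quarter when $\tilde G(u_3)>\tilde G(u_2)+2e$. Repeat if a quarter was removed, and return $u_2$ otherwise.

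On a box of dimension $d>1$, apply this procedure to the first coordinate with tolerance $9^{d-1}e$. The value attached to a first coordinate is the value of $\tilde G$ at the point found by \texttt{Search}, with tolerance $e$, in the other $d-1$ coordinates. The procedure returns the complete point found in this way.

Now let $F$ be a function on $\X$ that we can evaluate, not necessarily convex. For $\beta\in\G_t$, let $x_\beta\in\X$ be returned by $\texttt{Search}(F-\langle\beta,\cdot\rangle,e)$ and set
$$
F^{\#}(\beta)=\langle\beta,x_\beta\rangle-F(x_\beta).
$$
For $z\in\mathcal{Z}_e$, let $\beta_z\in\G_t$ be returned by $\texttt{Search}(F^{\#}+\frac12\|\cdot-z\|^2,\ 9^ne)$. The procedure $\texttt{Compress}(F,e)$ returns the single cut model
\begin{equation}\label{compress}
x\mapsto\max_{z\in\mathcal{Z}_e}\ \langle\beta_z,x\rangle-F^{\#}(\beta_z)-9^ne.
\end{equation}
It makes no solve.

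\subsection{Multilevel multicut decomposition}

The inputs of MLMuDA are an accuracy $\delta\in(0,1]$ and a failure probability $\alpha\in(0,1)$. The algorithm consists of one backward pass.\\

\par\textbf{Step 1: Initialization.} Let $\eta=\delta/(6\cdot81^n)$ and $\eta_l=2^l\eta$. Let $J\geq0$ be the smallest integer such that $4^J\geq M$ or $\eta_J\geq2n+2$. Define
$$
k=\Big\lceil\frac{n(2J+2)}{\eta}\Big\rceil,\qquad
\lambda=\frac92\log\frac{2Tk^n}{\alpha},\qquad
\Sigma=\sum_{l=0}^J2^{l(1-n/4)},\qquad
m_l=\big\lceil\lambda\,\Sigma\,2^{l(1+n/4)}\big\rceil.
$$
Set $V_{T+1}\equiv0$ and $t=T$. In Steps 2 and 3, $W_l(\cdot,\xi)$ denotes the output of $\texttt{Model}(\xi,\eta_l)$ for stage $t$ with $V=V_{t+1}$.\\

\par\textbf{Step 2: Coarse multicut model.} Compute $\bar W=\E[W_J(\cdot,\xi_t)]$. If $\eta_J\geq2n+2$, this is a known constant. Otherwise $M\leq4^J$, and we run \texttt{Model} for every realization.\\

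\par\textbf{Step 3: Sampled corrections.} For $l=0,\ldots,J-1$ and $i=1,\ldots,m_l$, draw new independent samples $\xi^{l,i}$ of $\xi_t$ and form
\begin{equation}\label{estimator}
F_t=\bar W+\sum_{l=0}^{J-1}\frac1{m_l}\sum_{i=1}^{m_l}\Big(W_l(\cdot,\xi^{l,i})-W_{l+1}(\cdot,\xi^{l,i})\Big).
\end{equation}

\par\textbf{Step 4: Compression.} Set $V_t=\texttt{Compress}(F_t,3\eta)$. If $t>2$, decrease $t$ by one and go to Step 2. Otherwise return $V_2,\ldots,V_T$ and $\underline z=\B_1V_2(x_0)$.\\

For $M<\infty$, the \emph{deterministic variant} takes $J=0$ and runs $\texttt{Model}(\xi,\eta)$ for every realization in Step 2.

\begin{remark}
The multicut models never enter a subproblem \eqref{subpb}. Each subproblem contains only $V_{t+1}$, that is, one epigraph variable and at most $C\delta^{-n/2}$ cuts, whatever the value of $M$.
\end{remark}

\section{Convergence analysis}\label{secconv}

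We assume (H1)--(H3) throughout this section. The first lemma is the usual telescoping argument; compare \cite{leclere}.

\begin{lemma}\label{lempolicy}
Let $V_2,\ldots,V_T$ be convex, polyhedral and $\delta$-accurate, let $\pi$ be their policy, and let $\underline z=\B_1V_2(x_0)$. Then $V_t\leq\Q_t$ for all $t$, and
$$
\underline z\leq\Q_1(x_0)\leq\Cost(\pi)\leq\underline z+(T-1)\delta.
$$
\end{lemma}
\begin{proof}
Since $\B_t$ is monotone, backward induction gives $V_t\leq\B_tV_{t+1}\leq\Q_t$, and then $\underline z\leq\Q_1(x_0)$. Let $(x_t)$ be the states visited by $\pi$. By (H1),
$$
\E[f_t(x_{t-1},x_t,\xi_t)+V_{t+1}(x_t)]=\E[\B_tV_{t+1}(x_{t-1})].
$$
The right-hand side equals $\underline z$ for $t=1$ and is at most $\E[V_t(x_{t-1})]+\delta$ for $t\geq2$. Summing over $t$ gives the last inequality.
\end{proof}

\begin{lemma}\label{lemmodel}
The procedure $\texttt{Model}(\xi,\eta)$ makes at most $C\eta^{-n/2}$ solves. Its output $W$ is convex, $L_t$-Lipschitz, and satisfies $\phi-\eta\leq W\leq\phi$ on $\X$.
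\end{lemma}
\begin{proof}
We have $|V-V(0)|\leq n$ on $\X$, so $|\phi-V(0)|\leq n+1$ by (H2). This settles the case $\eta\geq2n+2$. In the other case $W$ is a maximum of cuts for $\phi$ with slopes in $\G_t$, so it is convex, $L_t$-Lipschitz, and below $\phi$.

\par\textbf{a.} Let $(x^i,\beta^i)$ be the trial points and slopes of the selected cuts, in order. For $i<j$, the selection rule and convexity give
$$
\phi(x^j)-\phi(x^i)-\langle\beta^i,x^j-x^i\rangle>\eta/2,\qquad
\phi(x^i)-\phi(x^j)-\langle\beta^j,x^i-x^j\rangle\geq0.
$$
Adding these inequalities, we obtain
$$
\|(x^j+\beta^j)-(x^i+\beta^i)\|^2\geq4\langle\beta^j-\beta^i,x^j-x^i\rangle>2\eta.
$$
The points $x^i+\beta^i$ lie in $[-2,2]^n$, so there are at most $C\eta^{-n/2}$ of them. One cut is discarded for each $z\in\mathcal{Z}_\eta$. This bounds the number of solves.

\par\textbf{b.} Let $x\in\X$, let $\beta\in\G_t$ be a subgradient of $\phi$ at $x$, and take $z\in\mathcal{Z}_\eta$ with $\|z-x-\beta\|^2\leq\eta$. Let $W'$ and $x'$ be the model and the trial point at the moment when the procedure leaves $z$. By optimality of $x'$, the vector $z-x'$ is a subgradient of $W'$ at $x'$ relative to $\X$. Moreover,
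$$
W'(x')\geq\phi(x')-\eta/2\geq\phi(x)+\langle\beta,x'-x\rangle-\eta/2.
$$
Therefore
\begin{align*}
W(x)\geq W'(x')+\langle z-x',x-x'\rangle
&\geq\phi(x)-\eta/2+\|x-x'\|^2+\langle z-x-\beta,x-x'\rangle\\
&\geq\phi(x)-\eta/2-\eta/4.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lemsearch}
On a box of dimension $d\leq n$ with sides at most $2$, the procedure $\texttt{Search}(\tilde G,e)$ evaluates $\tilde G$ at most $C\log^d(2+1/e)$ times. Suppose that $|\tilde G-G|\leq e$, where $G$ is convex with Lipschitz constant at most $4$ in each coordinate. Then the returned point $\bar u$ satisfies $|\tilde G(\bar u)-\min G|\leq9^de$.
\end{lemma}
\begin{proof}
Each repetition shortens the current interval by a factor $3/4$, which bounds the number of evaluations.

Let $d=1$. The first quarter is removed only if $G(u_1)>G(u_2)$, and the last only if $G(u_3)>G(u_2)$. The current interval therefore always contains a minimizer. If the procedure stops because the interval is short, then $G(\bar u)\leq\min G+2e$. If it stops because no quarter is removed, then $G(u_1)$ and $G(u_3)$ are at most $G(u_2)+4e$. Extending the two chords through $u_2$ then gives $G\geq G(u_2)-8e$ on the interval. In both cases $|\tilde G(\bar u)-\min G|\leq9e$.

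For $d>1$, the minimum of $G$ over the last $d-1$ coordinates is a convex function of the first one, with Lipschitz constant at most $4$. By induction the inner search evaluates it within $9^{d-1}e$, and the case $d=1$ applies.
\end{proof}

\begin{lemma}\label{lemcompress}
Let $0<e\leq1$ and $|F-g|\leq e$ on $\X$, where $g$ is convex and $L_t$-Lipschitz. Then the output $U$ of $\texttt{Compress}(F,e)$ satisfies $g-2\cdot81^ne\leq U\leq g$ on $\X$.
\end{lemma}
\begin{proof}
Let $g^*(\beta)=\max_{x\in\X}\langle\beta,x\rangle-g(x)$ and $e'=9^ne$. Lemma \ref{lemsearch} gives $|F^{\#}-g^*|\leq e'$ on $\G_t$. The cut with index $z$ in \eqref{compress} thus lies below $\langle\beta_z,\cdot\rangle-g^*(\beta_z)$, by at most $2e'$. In particular $U\leq g$.

The function $\Phi_z=g^*+\frac12\|\cdot-z\|^2$ is convex, with Lipschitz constant at most $1+3$ in each coordinate on $\G_t$. By Lemma \ref{lemsearch} again,
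$$
\Phi_z(\beta_z)\leq\min_{\G_t}\Phi_z+(9^n+1)e'.
$$
Let $x\in\X$, let $\beta\in\G_t$ be a subgradient of $g$ at $x$, and take $z\in\mathcal{Z}_e$ with $\|z-x-\beta\|^2\leq e$. Put $r=\beta_z-\beta$. We have $g(x)=\langle\beta,x\rangle-g^*(\beta)$, so comparing $\Phi_z(\beta_z)$ with $\Phi_z(\beta)$ yields
\begin{align*}
g(x)-\langle\beta_z,x\rangle+g^*(\beta_z)&=g^*(\beta_z)-g^*(\beta)-\langle x,r\rangle\\
&\leq(9^n+1)e'+\langle z-x-\beta,r\rangle-\tfrac12\|r\|^2\leq(9^n+1)e'+e/2.
\end{align*}
Hence $g(x)-U(x)\leq(9^n+3)9^ne+e/2\leq2\cdot81^ne$.
\end{proof}

\begin{lemma}\label{lemestimator}
Conditionally on $V_{t+1}$, we have $|F_t-\B_tV_{t+1}|\leq3\eta$ on $\X$ with probability at least $1-\alpha/T$.
\end{lemma}
\begin{proof}
All expectations are conditional on $V_{t+1}$. The sum \eqref{estimator} telescopes in expectation, so $\E[F_t(x)]=\E[W_0(x,\xi_t)]$. By Lemma \ref{lemmodel}, this is within $\eta$ of $\B_tV_{t+1}(x)$.

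Fix $x$. The terms of \eqref{estimator} are independent, and $W_l-W_{l+1}$ takes values in $[-\eta_l,2\eta_l]$ by Lemma \ref{lemmodel}. The squared lengths of the ranges of the terms add up to at most
$$
\sum_{l<J}\frac{9\eta_l^2}{m_l}\leq\frac{9\eta^2}{\lambda\Sigma}\sum_{l<J}2^{l(1-n/4)}\leq\frac{9\eta^2}{\lambda}.
$$
Hoeffding's inequality \cite{hoeffding} gives
$$
\mathbb{P}\big(|F_t(x)-\E[F_t(x)]|>\eta\big)\leq2\exp(-2\lambda/9)=\frac{\alpha}{Tk^n}.
$$
Apply this to the centers of the $k^n$ equal cubes that partition $\X$. Every point of $\X$ is within $\ell_1$-distance $n/k$ of a center, and $F_t-\E[F_t]$ has Lipschitz constant at most $2J+2$ for that distance. With probability at least $1-\alpha/T$ we thus have $|F_t-\E[F_t]|\leq2\eta$ on $\X$.
\end{proof}

\begin{theorem}\label{thupper}
Let (H1), (H2), and (H3) hold. Let $\delta\in(0,1]$, $\alpha\in(0,1)$, $\bar M=\min\{M,\delta^{-2}\}$, and
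$$
\omega=\bar M^{1-n/4}\ \mbox{ if }n\leq3,\qquad\omega=\log^2(2\bar M)\ \mbox{ if }n=4,\qquad\omega=1\ \mbox{ if }n\geq5.
$$
\begin{itemize}
\item[(i)] Every run of MLMuDA makes at most
$$
C\,T\,\omega\,\delta^{-n/2}\log\frac{2T}{\alpha\delta}
$$
solves. With probability at least $1-\alpha$ its output is $\delta$-accurate. In that event all returned cuts are valid, the policy is $T\delta$-optimal, and $\Q_1(x_0)-T\delta\leq\underline z\leq\Q_1(x_0)$.
\item[(ii)] For $M<\infty$, the deterministic variant makes at most $CTM\delta^{-n/2}$ solves, and its output always has these properties.
\item[(iii)] In both cases each $V_t$ has at most $C\delta^{-n/2}$ cuts. Apart from sampling, the additional work per solve is at most one convex quadratic program with $n+1$ variables and $C\delta^{-n/2}$ constraints, and on average $C\delta^{-n/2}\log^{2n}(2/\delta)$ arithmetic operations.
\end{itemize}
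\end{theorem}
\begin{proof}
The slopes of $V_{t+1}$ lie in $\G_{t+1}$ whatever the samples, so Lemma \ref{lemmodel} applies at every stage of every run.

\par\textbf{a. Accuracy.} With probability at least $1-\alpha$, the event of Lemma \ref{lemestimator} holds for all $t$. In the deterministic variant it always holds. Apply Lemma \ref{lemcompress} with $e=3\eta$ and $g=\B_tV_{t+1}$, which is convex and $L_t$-Lipschitz. Since $2\cdot81^n\cdot3\eta=\delta$, we obtain \eqref{accurate}, and Lemma \ref{lempolicy} gives the other properties. Note that compression amplifies only the error of the current stage, because $g$ is defined from $V_{t+1}$ rather than from $\Q_{t+1}$.

\par\textbf{b. Number of solves.} Since $\lambda\Sigma\geq1$, we have $m_l\leq2\lambda\Sigma2^{l(1+n/4)}$. Step 3 therefore makes at most
$$
C\sum_{l<J}m_l\eta_l^{-n/2}\leq C\lambda\Sigma\,\eta^{-n/2}\sum_{l<J}2^{l(1-n/4)}\leq C\lambda\Sigma^2\eta^{-n/2}
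$$
solves. Step 2 makes either no solve or at most $C4^J\eta_J^{-n/2}\leq C\Sigma^2\eta^{-n/2}$. Minimality of $J$ gives $4^J\leq C\bar M$. Summing the geometric series in each of the three cases, we get $\Sigma^2\leq C\omega$. Finally $\lambda\leq C\log(2T/(\alpha\delta))$, which proves (i). The count in (ii) follows directly from Lemma \ref{lemmodel}.

\par\textbf{c. Other work.} The quadratic programs are those of \texttt{Model}. If stage $t$ makes $N_t$ solves, then $F_t$ is described by at most $N_t$ cuts and a constant, so it can be evaluated in $CN_t$ operations. By Lemma \ref{lemsearch}, \texttt{Compress} evaluates it at most $C\delta^{-n/2}\log^{2n}(2/\delta)$ times.
\end{proof}

\begin{remark}
A subproblem may contain of order $\delta^{-n/2}$ cuts. Up to logarithmic factors, the arithmetic in (iii) is thus the worst-case cost of reading the cuts once per solve. For a general distribution, (i) gives $T\delta^{-\max\{2,n/2\}}$ solves up to logarithmic factors. In comparison, (ii) applied to a sample of size $\delta^{-2}$ gives $T\delta^{-2-n/2}$.
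\end{remark}

\section{Lower bounds}\label{seclower}

\subsection{Class of algorithms}\label{secclass}

An algorithm knows $n$, $T$, $x_0$, the vectors $L_t$, and the probabilities. It refers to a realization by its index and learns about the costs $f_t$ only through solves. These may be chosen adaptively and at random, with any convex polyhedral $V$, and all other computations are free. As is usual in oracle complexity \cite{nemyud}, the solver is \emph{local}. This means that its answer to $(t,\xi,x,V)$ is the same for two problems whose costs $f_t(\cdot,\cdot,\xi)$ coincide for all incoming states in a neighborhood of $x$.

The algorithm returns a number $\underline z$, or functions $V_2,\ldots,V_T$ of any form together with a rule for breaking ties in \eqref{subpb}. Its policy is the one these functions define, and it makes no further solves for later stages while it is executed.

\subsection{A family of linear programs}

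The family has two parameters, $h\in\{1/4,1/8,\ldots\}$ and a positive integer $M'\leq M$. Let $q_1$ be the piecewise linear interpolant of $\tau\mapsto\tau^2/2$ on $h\mathbb{Z}$. Its slope jumps by $h$ at each point of $h\mathbb{Z}$. With $b$ uniform on $\{-1/4,1/4\}^n$, define
$$
q(x)=\sum_{\nu\in\{-1,0,1\}^n\setminus\{0\}}q_1(\langle\nu,x\rangle),\qquad\bar q(x)=\E[q(x/2+b)].
$$
Split $[-1/2,1/2]^n$ into $K=(4h)^{-n}$ cubes of side $4h$, and let $\mathcal{V}\subset h\mathbb{Z}^n$ be the set of their centers. For $v\in\mathcal{V}$, set
$$
\psi_v(x)=\Delta\max\{0,\ 1-\|x-v\|_1/h\},\qquad\Delta=\frac{h^2}{8n}.
$$
These bumps have disjoint closed supports.

\begin{lemma}\label{lemconvex}
For all signs $\sigma_v\in\{-1,1\}$, the function $q-\frac32\bar q+\sum_v\sigma_v\psi_v$ is convex and piecewise linear.
\end{lemma}
\begin{proof}
The function is the sum of $\frac34(q-2\bar q)$ and $\frac14q+\sum_v\sigma_v\psi_v$. We show that both terms are convex.

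Since $\langle\nu,b\rangle\in h\mathbb{Z}$, the slope of $\tau\mapsto2q_1(\tau/2+\langle\nu,b\rangle)$ jumps by $h$ on $2h\mathbb{Z}$ and nowhere else. Subtracting this function from $q_1$ leaves a convex function. Hence $q-2\bar q$ is convex.

The second term is continuous and affine on each cell of the arrangement of hyperplanes $\langle\nu,x\rangle\in h\mathbb{Z}$. It is therefore enough to check convexity across each wall between two cells. There the normal derivative of $q/4$ increases by at least $h/4$. The gradient of $\sum_v\sigma_v\psi_v$ has norm at most $\sqrt n\Delta/h\leq h/8$, so its normal derivative changes by at most $h/4$.
\end{proof}

Fix a point $\zeta$ and a number $0<\rho\leq1/(2n+4)$, both depending only on $n$, such that the cube $\zeta+[-4\rho,4\rho]^n$ lies in $\{x>0:\|x\|_1<1\}$ and meets none of the hyperplanes $\langle\nu,x\rangle\in\mathbb{Z}$. Put
$$
a=\rho h,\qquad p=(\rho/4)^n,\qquad\kappa=\rho p/4,\qquad S=\Big\lfloor\frac{T-2}{n+1}\Big\rfloor,\qquad s_0=\lceil\log_2(1/a)\rceil,
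$$
and assume $S>s_0$. A \emph{site} is a pair $(s,v)$ with $s_0<s\leq S$ and $v\in\mathcal{V}$. There are $P=(S-s_0)K$ sites. An instance is given by signs $\sigma_{svj}\in\{-1,1\}$, one for each site and each $j=1,\ldots,M'$. We write $\bar\sigma_{sv}$ for their average over $j$.

The initial state is $0$. Stage 1 is idle, meaning that it keeps the state and costs nothing. It is followed by $S$ periods of $n+1$ stages. With a constant $\gamma$ chosen below, period $s$ runs as follows.
\begin{itemize}
\item The first $n$ stages act on coordinates $i=n,\ldots,1$ in turn. Each replaces $x(i)$ by $x(i)/2\pm1/4$, with equal probabilities. Let $w_s$ be the resulting vector.
\item The last of these $n$ stages also contains a decision $u_s\in[-a,a]$. Its outgoing state is $y_s=w_s+u_s\mathbf{e}_1$, where $\mathbf{e}_1$ is the first unit vector, and it costs $\frac\gamma2q(w_s-2u_s\mathbf{e}_1)$. The other $n-1$ stages cost nothing.
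\item Stage $n+1$ keeps the state $y_s$. It has $M'$ equally likely realizations $j$ and costs
\begin{equation}\label{hidden}
\gamma\Big(q(y_s)-\tfrac32\bar q(y_s)+\sum_v\sigma_{svj}\psi_v(y_s)\Big),
\end{equation}
where the sum is omitted for $s\leq s_0$.
\end{itemize}
One more stage keeps the state and costs $\frac32\gamma\bar q(y_S)$. Any remaining stages are idle.

On the relevant bounded sets, the values and slopes of $q$, $\bar q$ and $\psi_v$ are bounded by constants depending only on $n$. We choose $\gamma\in(0,1]$, depending only on $n$, so that every stage cost is bounded by $1$ and has Lipschitz constant at most $1/4$ in each coordinate of $w_s$ or $y_s$.

All stages map $\X$ into $\X$. By Lemma \ref{lemconvex} the instance is then a linear program satisfying (H2), and it satisfies (H1) if $M\geq2$. To check (H3), go backward through a period starting from $L=(1/2,\ldots,1/2)$. The two costs raise every component to at most $1$, and each coordinate is then halved once. So (H3) holds with vectors $L_t$ that do not depend on the signs.

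The signs appear only in \eqref{hidden}, and the supports of the bumps are disjoint. The answer of a local solver therefore depends on at most one sign. We may assume that the algorithm knows everything except the signs, and that \emph{each solve reveals at most one sign}.

The costs were chosen so that, apart from the bumps, small decisions inside a cell of the arrangement are free. The next lemma expresses this.

\begin{lemma}\label{lemcost}
For every nonanticipative policy $\pi$,
\begin{equation}\label{costid}
\frac{\Cost(\pi)}{\gamma}=\tfrac32\bar q(0)+\sum_{s=1}^S\E[D_s]+\sum_{(s,v)}\bar\sigma_{sv}\,\E[\psi_v(y_s)],
\end{equation}
where $D_s=\frac12q(w_s-2u_s\mathbf{e}_1)+q(w_s+u_s\mathbf{e}_1)-\frac32q(w_s)\geq0$. At every site,
\begin{equation}\label{occupation}
\frac{p\Delta}{2K}\leq\E[\psi_v(y_s)]\leq\frac\Delta K,\qquad0\leq\E[\psi_v(w_s)]\leq\frac\Delta K.
\end{equation}
Let $z_s$ be the state that would replace $y_s$ if all decisions were zero. Then $\|w_s-z_s\|_1\leq a$. For $s>s_0$, the state $z_s$ falls in any given cube $x+[-a,a]^n\subset[-1/2,1/2]^n$ with probability at least $p/K$.
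\end{lemma}
\begin{proof}
We have $w_s=y_{s-1}/2+b_s$, where $y_0=0$ and $b_s$ is a copy of $b$ independent of $y_{s-1}$. Hence $\E[q(w_s)]=\E[\bar q(y_{s-1})]$, and summing the stage costs gives \eqref{costid}. Convexity of $q$ gives $D_s\geq0$.

By induction, $\|w_s-z_s\|_1\leq a$ and $\|y_s-z_s\|_1\leq2a$. The coordinates of $z_s$ are independent and uniform on the midpoints of the $2^s$ equal subintervals of $[-1/2,1/2]$. Let $s>s_0$, so that $2^{-s}\leq a$. An interval of length $2a$ then contains at least $a2^s$ midpoints, so a cube of side $2a$ has probability at least $a^n=p/K$. Also, each of the $K$ cubes of side $4h$ has probability $1/K$.

If $\psi_v(y_s)$ or $\psi_v(w_s)$ is nonzero, then $\|z_s-v\|_\infty<h+2a<2h$. This gives the upper bounds in \eqref{occupation}. If $z_s\in v+[-a,a]^n$, then $\|y_s-v\|_1\leq(n+2)a\leq h/2$, so $\psi_v(y_s)\geq\Delta/2$. This gives the lower bound.
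\end{proof}

\subsection{Number of subproblems needed}

We first show that a good policy requires a constant fraction of the signs.

\begin{lemma}\label{lemregret}
There is $c_0>0$, depending only on $n$, with the following property. Let the signs be independent and uniform, and let $P\geq1/c_0$. Suppose that an algorithm makes at most $N\leq c_0PM'$ solves. Then, with probability at least $1/2$, its policy $\pi$ satisfies
$$
\Cost(\pi)-\Q_1(x_0)\geq\gamma\kappa\Gamma,\qquad\mbox{where }\Gamma=\frac{\Delta P}{K\sqrt{M'}}.
$$
\end{lemma}
\begin{proof}
We write $\E'$ for expectation over the signs and the random choices of the algorithm, and keep $\E$ for expectation over the noise of a given instance. The \emph{transcript} consists of these random choices and the revealed signs.

\par\textbf{a. The policy of the algorithm.} Let $X$ be the last sum in \eqref{costid} for $\pi$, so that $\Cost(\pi)/\gamma\geq\frac32\bar q(0)+X$. The stages that contain a decision involve no sign. The numbers $\E[\psi_v(y_s)]$ are therefore determined by the transcript.

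Write $M'\bar\sigma_{sv}=R_{sv}+U_{sv}$, where $R_{sv}$ is the sum of the revealed signs of the site. A newly revealed sign is uniform given the past. Hence $\E'[R_{sv}^2]$ is the expected number of signs revealed at the site, and the Cauchy--Schwarz inequality gives $\E'\sum|R_{sv}|\leq\sqrt{PN}$. Given the transcript, the $U_{sv}$ are independent and centered, with variance at most $M'$. Using \eqref{occupation}, we obtain
$$
\E'|X|\leq\frac{\Delta}{KM'}\big(\sqrt{PN}+\sqrt{PM'}\big)\leq2\sqrt{c_0}\,\Gamma.
$$

\par\textbf{b. A policy that knows the signs.} Let $\pi^\circ$ take $u_s=a\,\mathrm{sign}(\bar\sigma_{sv})$ if $(s,v)$ is a site with $z_s\in v+h\zeta+[-a,a]^n$, and $u_s=0$ if there is no such site. In the first case $w_s$, $y_s$ and $w_s-2u_s\mathbf{e}_1$ all lie in $v+h\zeta+[-4a,4a]^n$. By the choice of $\zeta$, both $q$ and $\psi_v$ are affine on this cube. Hence $D_s=0$ and
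$$
\psi_v(y_s)=\psi_v(w_s)-\rho\Delta\,\mathrm{sign}(\bar\sigma_{sv}).
$$
In the second case $D_s=0$ and $y_s=w_s$. By Lemma \ref{lemcost},
$$
\frac{\Q_1(x_0)}{\gamma}\leq\frac{\Cost(\pi^\circ)}{\gamma}\leq\tfrac32\bar q(0)+Y-4\kappa\Gamma Z,
$$
where
$$
Y=\sum_{(s,v)}\bar\sigma_{sv}\,\E[\psi_v(w_s)],\qquad Z=\frac1P\sum_{(s,v)}\sqrt{M'}\,|\bar\sigma_{sv}|.
$$
Under $\pi^\circ$, the factor $\E[\psi_v(w_s)]$ depends only on the signs of periods before $s$. The terms of $Y$ are thus orthogonal, and $\E'|Y|\leq\Gamma/\sqrt P\leq\sqrt{c_0}\,\Gamma$.

The variables $\sqrt{M'}\,|\bar\sigma_{sv}|$ are independent, with second moment $1$ and fourth moment at most $3$. By H\"older's inequality their mean is at least $1/\sqrt3$. By Chebyshev's inequality, $Z<1/2$ has probability at most $170c_0$.

\par\textbf{c. Conclusion.} By Markov's inequality, $|X|+|Y|>\kappa\Gamma$ has probability at most $3\sqrt{c_0}/\kappa$. Choose $c_0$ with $170c_0+3\sqrt{c_0}/\kappa\leq1/2$. Outside the two exceptional events,
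\[
\frac{\Cost(\pi)-\Q_1(x_0)}{\gamma}\geq X-Y+4\kappa\Gamma Z\geq\kappa\Gamma.\qedhere
\]
\end{proof}

\begin{theorem}\label{thlower}
For every $n\geq1$ there are $c,C>0$ such that the following holds for $2\leq M\leq\infty$, $0<\delta\leq c$, and $T\geq C\log(1/\delta)$. Consider the algorithms of Section \ref{secclass} on the linear programs that satisfy (H1), (H2), and (H3). Let $N$ be the largest number of solves that the algorithm makes in a run.
\begin{itemize}
\item[(i)] If on every instance the policy is $T\delta$-optimal with probability at least $2/3$, then
$$
N\geq c\,T\,\min\{M,\delta^{-2}\}^{\max\{0,\,1-n/4\}}\,\delta^{-n/2}.
$$
\item[(ii)] If $M<\infty$, the algorithm is deterministic, and its policy is always $T\delta$-optimal, then $N\geq cTM\delta^{-n/2}$.
\item[(iii)] Let $M<\infty$, and suppose that $\underline z\leq\Q_1(x_0)$ almost surely on every instance. Then on some instance, almost every run that returns $\underline z\geq\Q_1(x_0)-T\delta$ makes at least $cTM\delta^{-n/2}$ solves.
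\item[(iv)] If on every instance the output is $\delta$-accurate with probability at least $2/3$, then
$$
N\geq c\,T\,\delta^{-n/2}\min\{M,\log(T/\delta)\}.
$$
\end{itemize}
\end{theorem}
\begin{proof}
Let $A=32n(n+1)/(\gamma\kappa)$ and assume $\delta\leq1/(64A)$. In each part we choose a number $\delta'\in[\delta,1/(64A)]$ and let $h$ be the power of $2$ with $A\delta'<h^2\leq4A\delta'$. Then $\sqrt\delta\leq h\leq1/4$, so $s_0=O(\log(1/\delta))$. If the constant $C$ is large enough, we have $S-s_0\geq T/(2n+2)\geq1/c_0$. It follows that
\begin{equation}\label{params}
P\geq1/c_0,\qquad P\geq cT(\delta')^{-n/2},\qquad\frac{\gamma\kappa\Delta P}{K}\geq\frac{2Th^2}{A}>2T\delta'.
\end{equation}

\par\textbf{Proof of (i).} Take $M'=1$ if $n\geq4$, and $M'=\min\{M,\lfloor(64A\delta)^{-2}\rfloor\}$ if $n\leq3$. In the second case $M'\geq c\min\{M,\delta^{-2}\}$. Let $\delta'=\delta\sqrt{M'}$, so that $\gamma\kappa\Gamma>2T\delta$ by \eqref{params}. If $N\leq c_0PM'$, then by Lemma \ref{lemregret} the algorithm fails with probability at least $1/2$ on a random instance, and hence on some instance. Therefore
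$$
N>c_0PM'\geq cT(M')^{1-n/4}\delta^{-n/2}.
$$

\par\textbf{Proof of (ii).} Take $M'=M$ and $\delta'=\delta$. Run the algorithm, answering $+1$ whenever a sign is revealed, and let $\pi$ be its policy. Apply Lemma \ref{lemregret}, with one sign per site, to the algorithm that returns $\pi$ without any solve. We obtain signs $\theta_{sv}$ such that $\pi$ exceeds the optimal cost by at least $\gamma\kappa\Delta P/K$ when $\bar\sigma=\theta$.

Now let $\sigma_{svj}=+1$ if this sign was revealed, and $\sigma_{svj}=\theta_{sv}$ otherwise. On this instance the algorithm returns $\pi$, and $\sum|\bar\sigma_{sv}-\theta_{sv}|\leq2N/M$. By \eqref{costid} and \eqref{occupation}, passing from $\theta$ to $\bar\sigma$ changes the cost of every policy by at most $2\gamma\Delta N/(KM)$. Thus
$$
\Cost(\pi)-\Q_1(x_0)\geq\frac{\gamma\Delta}{K}\Big(\kappa P-\frac{4N}{M}\Big).
$$
By \eqref{params}, this exceeds $T\delta$ unless $N>\kappa PM/8$.

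\par\textbf{Proof of (iii).} Take $M'=M$, $\delta'=\delta$, and any instance in which at least half of the signs are $+1$. The family is finite. So, for almost every outcome of the random choices of the algorithm, the returned bound is valid on all its instances at once.

Fix such an outcome and suppose that the run makes at most $PM/4$ solves. Change every unrevealed $+1$ into $-1$. The run and $\underline z$ stay the same. At least $PM/4$ signs have changed, and by \eqref{costid} and \eqref{occupation} each change lowers the cost of every policy by at least $\gamma p\Delta/(KM)$. The optimal value therefore drops by at least $\gamma p\Delta P/(4K)$. This exceeds $T\delta$ by \eqref{params}, since $\kappa\leq p/4$. As $\underline z$ is valid for the modified instance, we get $\underline z<\Q_1(x_0)-T\delta$ for the original one.

\par\textbf{Proof of (iv).} Take $\delta'=\delta$ and $M'=\min\{M,P\}$. Since $\kappa P/K\leq T$, relation \eqref{params} gives $\gamma\Delta>2\delta$. If $(s,v)$ is a site and $t$ is the last stage of period $s$, then
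$$
\B_tV_{t+1}(v)=V_{t+1}(v)+\gamma\big(q(v)-\tfrac32\bar q(v)+\Delta\bar\sigma_{sv}\big).
$$
The output thus determines, for each site, an interval of length less than $1/2$ that must contain $\bar\sigma_{sv}$ if \eqref{accurate} holds.

We show that locating all the averages costs a logarithmic factor, as in computation with noisy queries \cite{feige}. For each site draw $\theta_{sv}$ uniformly in $[0,1]$, independently. Given these numbers, let the signs be independent, with $\sigma_{svj}=+1$ with probability $\theta_{sv}$. The likelihood of a transcript is a product over the sites, so the sites remain independent given the transcript.

Consider a site with $r\leq M'/2$ revealed signs. The conditional law of $\theta_{sv}$ is a Beta law, namely that of an order statistic of $r+1$ independent uniform variables. Hence $\theta_{sv}\geq7/8$ has conditional probability at least $8^{-r-1}$. In that event, Markov's inequality shows that with probability at least $1/2$ at most a quarter of the unrevealed signs are $-1$. Their sum is then at least $M'/4$. The same bound holds for the event that their sum is at most $-M'/4$. An interval of length less than $1/2$ therefore misses $\bar\sigma_{sv}$ with conditional probability at least $8^{-r}/16$.

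Let $r^*=\min\{M'/2,\log_8\sqrt P\}$. If $N\leq Pr^*/2$, then at least $P/2$ sites have $r\leq r^*$. The probability of success is then at most
$$
\Big(1-\frac{1}{16\sqrt P}\Big)^{P/2}\leq\exp(-\sqrt P/32)<\frac23,
$$
because $P\geq1/c_0\geq340$. So $N>Pr^*/2$. Finally, \eqref{params} gives $P\geq(T/\delta)^{1/2}$ when $C$ is large, so $r^*\geq c\min\{M,\log(T/\delta)\}$.
\end{proof}

\begin{remark}
In the range of Theorem \ref{thlower}, part (i) matches Theorem \ref{thupper}(i) up to logarithmic factors, and parts (ii) and (iii) match Theorem \ref{thupper}(ii) up to a constant. For $n\geq5$, part (iv) matches up to a constant the better of the two variants of MLMuDA, run with $\alpha=1/3$.
\end{remark}

\begin{remark}
Part (iii) applies to single cut and multicut SDDP with any trial points, cut aggregation, and cut selection, including the strategies of \cite{gb}. It only requires their initial lower bounds to be valid on the whole family. Methods that read the data of a realization outside the solver, for instance to share dual solutions, are not in the class of Section \ref{secclass}.
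\end{remark}

\section{Conclusion}

For bounded, Lipschitz, stagewise independent convex programs of fixed state dimension, accessed through a local solver, we determined up to logarithmic factors the worst-case number of subproblems needed to compute cost-to-go approximations with a nearly optimal policy, in the range of Theorem \ref{thlower}. If the lower bound must be valid with probability one, a factor $M$ is unavoidable for single cut and multicut methods alike. If a small probability of failure is accepted, models of different accuracies for different realizations reduce this factor to at most $M^{3/4}$, $M^{1/2}$ and $M^{1/4}$ in dimensions one, two and three. From dimension four on they remove it, always up to logarithms.

These are worst-case results. We have not optimized the constants, which grow quickly with $n$, and we have not tested MLMuDA numerically. The algorithm has no forward pass, so it does not benefit from problems whose optimal states occupy a small region. Whether the same saving is possible with trial points generated by forward passes remains open. It is also open whether a randomized algorithm needs as many subproblems when only a first stage decision is required.

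\begin{thebibliography}{99}

\bibitem{agarwal} A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.}, 23, 2013.

\bibitem{birgelouv} J. Birge and F. Louveaux. A multicut algorithm for two-stage stochastic linear programs. \emph{European J. Oper. Res.}, 34, 1988.

\bibitem{chenpowell} Z. Chen and W. Powell. Convergent cutting-plane and partial-sampling algorithm for multistage stochastic linear programs with recourse. \emph{J. Optim. Theory Appl.}, 102, 1999.

\bibitem{dematos} V. de Matos, A. Philpott, and E. Finardi. Improving the performance of stochastic dual dynamic programming. \emph{J. Comput. Appl. Math.}, 290, 2015.

\bibitem{dudley} R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.

\bibitem{feige} U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23, 1994.

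\bibitem{forcier} M. Forcier and V. Lecl\`ere. Trajectory following dynamic programming algorithms without finite support assumptions. \emph{J. Convex Anal.}, 30, 2023.

\bibitem{gassmann} H. Gassmann. MSLiP: a computer code for the multistage stochastic linear programming problem. \emph{Math. Program.}, 47, 1990.

\bibitem{giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.

\bibitem{guigues2017} V. Guigues. Dual dynamic programing with cut selection: convergence proof and numerical experiments. \emph{European J. Oper. Res.}, 258, 2017.

\bibitem{gb} V. Guigues and M. Bandarra. Single cut and multicut SDDP with cut selection for multistage stochastic linear programs: convergence proof and numerical experiments. arXiv:1902.06757, 2019.

\bibitem{heinrich} S. Heinrich. Monte Carlo complexity of global solution of integral equations. \emph{J. Complexity}, 14, 1998.

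\bibitem{hs} S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. \emph{J. Complexity}, 15, 1999.

\bibitem{higlesen} J. Higle and S. Sen. Stochastic decomposition: an algorithm for two-stage linear programs with recourse. \emph{Math. Oper. Res.}, 16, 1991.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{kamenev} G. Kamenev. A class of adaptive algorithms for approximating convex bodies by polyhedra. \emph{Comput. Math. Math. Phys.}, 32, 1992.

\bibitem{lan} G. Lan. Complexity of stochastic dual dynamic programming. \emph{Math. Program.}, 191, 2022.

\bibitem{leclere} V. Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

\bibitem{lohndorf} N. L\"ohndorf, D. Wozabal, and S. Minner. Optimizing trading decisions for hydro storage systems using approximate dual dynamic programming. \emph{Oper. Res.}, 61, 2013.

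\bibitem{nemyud} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{pereira} M. Pereira and L. Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Math. Program.}, 52, 1991.

\bibitem{philpott} A. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. \emph{Oper. Res. Lett.}, 36, 2008.

\bibitem{shk} B. \c{S}en, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

\bibitem{shapiro} A. Shapiro. Analysis of stochastic dual dynamic programming method. \emph{European J. Oper. Res.}, 209, 2011.

\bibitem{zhangsun} S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. \emph{Math. Program.}, 196, 2022.

\end{thebibliography}

\end{document}
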